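\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[a4paper]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}

\title{\textbf{The Critical Memory Capacity of Weight-Tied Neural DDEs\\
for Universal Approximation by Depth Alone}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
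\maketitle

\begin{abstract}
Neural delay differential equations (neural DDEs) are continuous-depth models of residual networks with long shortcut connections. Kuehn and Kuntz showed that their expressivity depends on the memory capacity $K\tau$, where $K$ is the Lipschitz constant of the vector field and $\tau$ is the delay. In their approximation results, the vector field is designed for the target map. In this work, we ask whether one autonomous vector field can serve all targets, so that the depth $T$ is the only parameter of the network. We answer this question for the non-augmented architecture $y'(t)=f(y(t),y(t-\tau))$ in $\R^n$. A vector field whose time-$T$ maps are dense in the continuous maps on a bounded domain exists if and only if $K\tau>\pi/2$ for $n=1$, and if and only if $K\tau>1/e$ for $n\geq2$. Above the threshold, a single vector field represents any prescribed sequence of smooth maps exactly. The obstruction for $n=1$ is an energy inequality, which needs no monotonicity or feedback condition. It also shows that all bounded solutions of the scalar equation converge if $K\tau<\pi/2$, where the constant is optimal.
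\end{abstract}

\tableofcontents

\section{Introduction}

The expressivity of a neural network architecture is usually measured by the set of maps that it can approximate when all its parameters are varied. Many architectures reduce the number of parameters by weight tying, which means that the same layer is applied repeatedly. Such a network can be evaluated at any depth, so one set of weights defines a whole family of input-output maps. It is natural to ask how rich this family can be.

In continuous time, a weight-tied residual network becomes an autonomous neural ODE \cite{Chen2018}, and the depth becomes the integration time $T$. If the width equals the input dimension, the architecture is called non-augmented. Its time-$T$ maps are homeomorphisms, which excludes universal approximation \cite{Dupont2019,Zhang2020}, and autonomy imposes further restrictions \cite{Rouhvarzi2025}. Positive results are known for wider networks. Zhang, Lu and Zhao \cite{Zhang2023} approximate continuous functions by iterating one ReLU block of fixed size. Abadie, Hutter and B\"olcskei \cite{Abadie2026} construct for each continuous function on an interval a recurrent network whose accuracy improves with its running time. In both works, the weights depend on the target.

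An alternative to a larger width is memory. Zhu, Guo and Lin \cite{Zhu2021} introduced neural DDEs, whose weight-tied form is
\begin{equation}\label{eq:DDE}
\begin{aligned}
y'(t)&=f(y(t),y(t-\tau)) \qquad &&\text{for } t\geq0,\\
y(t)&=x &&\text{for } t\in[-\tau,0].
\end{aligned}
\end{equation}
They observed that for $\tau=T$, a map $\Psi$ is the time-$T$ map of the vector field $f(a,b)=(\Psi(b)-b)/T$. Kuehn and Kuntz \cite{Kuehn2025} identified the product $K\tau$ of Lipschitz constant and delay as the decisive quantity and named it memory capacity. Under bounds on the parameters, they excluded universal approximation by non-augmented neural DDEs in a subregion of $\{K\tau<1/e\}$. They also proved that a map with Lipschitz constant $K_\Psi$ can be represented with weight matrices of norm one if $K\tau\geq2(1+K_\Psi)$. Their vector field depends on time, as it is switched off at $t=\tau$. In both constructions, the vector field and the required capacity depend on the target. This leads to the following question.
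\begin{quote}
\emph{Can a single autonomous, non-augmented neural DDE approximate every continuous map if only its depth is varied? If so, how much memory capacity does it need?}
\end{quote}
We call such a network depth-universal. The notion is modeled on Birkhoff's entire function with dense translates \cite{Birkhoff1929,GrosseErdmann1999}. To our knowledge, it has not been studied for neural DDEs.

After fixing the architecture in Section~\ref{sec:modeling}, we state our results in Section~\ref{sec:results}. The main result, Theorem~\ref{th:main}, shows that depth-universal neural DDEs of width $n$ exist if and only if
\[
K\tau>\frac{\pi}{2}\quad\text{for } n=1,\qquad\qquad K\tau>\frac1e\quad\text{for } n\geq2 .
\]

The obstruction for $K\tau\leq1/e$ is a short consequence of a classical small-delay estimate. The scalar obstruction up to $\pi/2$ is proven in Section~\ref{sec:scalar}, together with the convergence of all bounded solutions for $K\tau<\pi/2$. For general Lipschitz nonlinearities, the closest convergence results are due to Pituk \cite{Pituk2002,Pituk2003}. They build on the exponential ordering of Smith and Thieme \cite{Smith1990} and need smallness conditions of the type $K\tau e<1$. The constant $\pi/2$ is familiar from linear equations and from Wright's equation \cite{Wright1955,vandenBerg2018}. Our use of Plancherel's theorem follows the frequency method of Popov and Halanay \cite{Popov1962}, which treats nonlinearities of one scalar argument. The additional step is an area estimate, which covers arbitrary Lipschitz functions of both arguments.

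In Section~\ref{sec:construction}, we construct the universal vector fields. As in Birkhoff's argument, the targets are stored at widely separated places. For $n=1$, these places lie along an unstable spiral. For $n\geq2$, the solutions travel along larger and larger loops, and after each loop they come to rest at the origin. At that moment, the delayed state still determines the input, and the vector field uses it to produce the next target.

Overall, the two thresholds have different origins. Beyond $1/e$, different solutions can meet, so the network can lose injectivity. A weight-tied network must in addition bring its solutions back to the output region again and again. In two or more dimensions, a slow detour achieves this at an arbitrarily small cost. On the line, it requires an instability, which is only available beyond $\pi/2$.

\section{Modeling of Weight-Tied Neural DDEs}\label{sec:modeling}

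In this section, we define the architecture and collect three elementary tools. Throughout, $\norm{\cdot}$ is the max-norm, $\Lip$ denotes Lipschitz constants with respect to it, and $K,\tau>0$. We call $f:\R^n\times\R^n\to\R^n$ a \emph{$K$-Lipschitz vector field} if
\[
\norm{f(a,b)-f(a',b')}\leq K\max\{\norm{a-a'},\norm{b-b'}\}\qquad\text{for all } a,b,a',b'\in\R^n .
\]
Equivalently, the functional $F(\varphi)=f(\varphi(0),\varphi(-\tau))$ is $K$-Lipschitz on $\mathcal C=C^0([-\tau,0],\R^n)$. Hence, $K\tau$ is exactly the memory capacity of \cite{Kuehn2025}. For every $x\in\R^n$, the problem \eqref{eq:DDE} has a unique solution $y$ on $[-\tau,\infty)$, and the time-$T$ map $H_T(x)\coloneqq y(T)$ is continuous \cite{Hale1993}.

\begin{definition}[Weight-Tied Neural DDE]
Let $\cX\subset\R^n$ be open. A non-augmented weight-tied neural DDE consists of a $K$-Lipschitz vector field $f$, a delay $\tau$, and affine maps $\lambda:\R^n\to\R^n$ and $\tilde\lambda:\R^n\to\R^q$. Its input-output map at depth $T\geq0$ is
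\[
\Phi_T\coloneqq\tilde\lambda\circ H_T\circ\lambda:\cX\to\R^q .
\]
\end{definition}

We take the width equal to $n$ and assume $1\leq q\leq n$, since a width below $n$ or $q$ excludes universal approximation for every memory capacity \cite[Section 3.3]{Kuehn2025}.

\begin{remark}[Rescaling, Translation and Extension]\label{rem:tools}\normalfont\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The function $t\mapsto y(\tau t)$ solves \eqref{eq:DDE} with vector field $\tau f$ and delay $1$. \emph{In all proofs, we therefore assume $\tau=1$}, so that $K$ is the memory capacity.
\item For $c\in\R^n$, the vector field $f(\cdot+c,\cdot+c)$ has the time-$T$ map $x\mapsto H_T(x+c)-c$. To represent arbitrary targets on $\cX$, it suffices to do so on a translate of $\cX$.
\item A $K$-Lipschitz map from a subset of a metric space to $\R^n$ has a $K$-Lipschitz extension to the whole space. This is McShane's theorem \cite{McShane1934}, applied to each component. A bounded map has a bounded extension, obtained by truncating the components.
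\end{enumerate}
\end{remark}

\section{Overview and Results}\label{sec:results}

In Section~\ref{sec:critical}, we define depth universality and state the main result. Its negative and positive parts are given in more precise form in Section~\ref{sec:negative} and Section~\ref{sec:positive}.

\subsection{Depth Universality and the Critical Memory Capacity}\label{sec:critical}

\begin{definition}[Depth Universality]
A weight-tied neural DDE is depth-universal on $\cX$ if for every $\Psi\in C^0(\cX,\R^q)$, every compact set $\mathcal K\subset\cX$ and every $\eps>0$, there exists $T\geq0$ with $\sup_{x\in\mathcal K}\norm{\Phi_T(x)-\Psi(x)}<\eps$.
\end{definition}

The vector field, the delay and both affine layers are fixed before the target is given.

\begin{theorem}[Critical Memory Capacity]\label{th:main}
Let $\cX\subset\R^n$ be non-empty, open and bounded, let $1\leq q\leq n$, and let $K,\tau>0$. A non-augmented weight-tied neural DDE with a $K$-Lipschitz vector field and delay $\tau$, which is depth-universal on $\cX$, exists if and only if
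\[
K\tau>\Gamma_n\coloneqq\begin{cases}\pi/2&\text{if } n=1,\\ 1/e&\text{if } n\geq2.\end{cases}
\]
In that case, $\lambda$ can be chosen as the identity and $\tilde\lambda$ as the projection onto the first $q$ coordinates.
\end{theorem}

\subsection{No Depth Universality with Small Memory Capacity}\label{sec:negative}

The first obstruction holds in every dimension. It is the estimate behind the small-delay theory of Ryabov and Driver \cite{Driver1968} and the exponential ordering \cite{Smith1990}. We include a proof for completeness.

\begin{lemma}[Injectivity for Small Memory Capacity]\label{lem:injective}
If $K\tau\leq1/e$, then $H_T$ is injective for every $T\geq0$.
\end{lemma}

\begin{proof}
For solutions $y,\tilde y$ with constant initial data $x\neq\tilde x$, let $r(t)=e^t\norm{y(t)-\tilde y(t)}$ and $\bar r(t)=\max_{[-1,t]}r$. Both functions are locally Lipschitz, and $\bar r(0)=r(0)>0$. For almost every $t>0$, we have $r'\geq r-Ke\bar r\geq r-\bar r$. Moreover, $\bar r'=0$ on $\{\bar r>r\}$, and $(\bar r-r)'=0$ almost everywhere on $\{\bar r=r\}$. Thus $(\bar r-r)'\leq\bar r-r$ almost everywhere, and Gr\"onwall's inequality gives $r(T)=\bar r(T)>0$.
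\end{proof}

Beyond $1/e$, injectivity can fail. For scalar equations, a second obstruction takes over.

\begin{theorem}[Scalar Weight-Tied Neural DDEs]\label{th:scalar}
Let $n=1$ and let $f$ be a $K$-Lipschitz vector field.
\begin{enumerate}[label=(\alph*),font=\normalfont]
\item If $K\tau\leq\pi/2$ and $f(x,x)\geq0$, then
\[
H_T(x)\geq x-\sqrt{\frac2\pi}\,\frac{f(x,x)}{K}\qquad\text{for all } T\geq0 .
\]
If $K\tau\leq\pi/2$ and $f(x,x)\leq0$, the reverse inequality holds.
\item If $K\tau<\pi/2$, then $\lim_{T\to\infty}H_T(x)$ exists in $[-\infty,\infty]$ for every $x\in\R$. Moreover, every bounded solution of $y'(t)=f(y(t),y(t-\tau))$ with an arbitrary continuous initial function converges to an equilibrium.
\end{enumerate}
\end{theorem}

The theorem is proven in Section~\ref{sec:scalar}. Part (b) fails for $K\tau=\pi/2$, since $\sin(Kt)$ then solves $y'(t)=-Ky(t-\tau)$.

\subsection{Simultaneous Embedding with Large Memory Capacity}\label{sec:positive}

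Above the threshold, countably many targets can be represented exactly by the same vector field. The following theorem is proven in Section~\ref{sec:construction}.

\begin{theorem}[Simultaneous Embedding]\label{th:embedding}
Let $\cX\subset\R^n$ be bounded and $K\tau>\Gamma_n$. For every sequence of maps $\Psi_k\in C^2(\R^n,\R^n)$, there exist a $K$-Lipschitz vector field $f$ and an increasing sequence of depths $T_k$ such that
\[
H_{T_k}(x)=\Psi_k(x)\qquad\text{for all } x\in\cX \text{ and all } k .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $K\tau>\Gamma_n$, we apply Theorem~\ref{th:embedding} to the polynomial maps with rational coefficients and use the Weierstrass approximation theorem.

If $n=1$ and $K\tau\leq\pi/2$, fix $x\in\cX$. By Theorem~\ref{th:scalar}(a), the set $\{\Phi_T(x):T\geq0\}$ is bounded from one side. Hence, some constant target is not approximated.

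If $K\tau\leq1/e$, we use a target with a local minimum, as in \cite{Kuehn2025}. Let $\mathcal K\subset\cX$ be a closed cube with center $x^\ast$ and radius $r>0$, and let $\phi$ be the first component of $\Phi_T$. If $\lambda$ is not injective or the first component of $\tilde\lambda$ is constant, then $\phi$ is constant along a family of parallel lines. Otherwise, $\phi$ is an open map by Lemma~\ref{lem:injective} and invariance of domain. In both cases, there is $x\in\partial\mathcal K$ with $\phi(x)\leq\phi(x^\ast)$. So for every $T$, the function $\phi$ has distance at least $r/2$ from $\norm{\cdot-x^\ast}$ on $\mathcal K$.
\end{proof}

\begin{remark}[General Autonomous Vector Fields]\label{rem:general}\normalfont
Consider $y'(t)=F(y_t)$ with an arbitrary $K$-Lipschitz functional $F:\mathcal C\to\R^n$, where $y_t=y(t+\cdot)$. The proof of Lemma~\ref{lem:injective} is unchanged. Hence, for $n\geq2$, Theorem~\ref{th:main} holds in this larger class with the same threshold. For $n=1$, we only know that the threshold of the larger class lies in $[1,\pi/2]$. For the lower bound, let $-V'$ be the restriction of $F$ to constant functions. Then $\abs{y'+V'(y)}\leq K\int_{t-\tau}^t\abs{y'}$. Multiplying by $\abs{y'}$ and using Young's convolution inequality gives $V(y(T))+(1-K\tau)\int_0^T(y')^2\leq V(x)$. For $K\tau\leq1$, the solution therefore stays on one side of $x$.
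\end{remark}

\section{Scalar Delay Differential Equations with Small Memory Capacity}\label{sec:scalar}

In this section, we prove Theorem~\ref{th:scalar}. The potential of the equation without delay is evaluated at a weighted mean of the present and the delayed state. The weights are dictated by the sharp integral inequality of Section~\ref{sec:wirtinger}. We derive the energy inequality in Section~\ref{sec:energy} and apply it in Section~\ref{sec:convergence}. The constants used in this section are
\[
\theta\coloneqq\frac{2}{\pi+2},\qquad \kappa\coloneqq\frac12-\theta=\frac{\pi-2}{2(\pi+2)},\qquad \Lambda\coloneqq\frac\pi2(1-\theta),\qquad L\coloneqq K(1-\theta).
\]
To a scalar function $y$, we associate
\[
\Delta(t)\coloneqq y(t)-y(t-1),\qquad \mu(t)\coloneqq\frac{y(t)+y(t-1)}{2},\qquad \ell(t)\coloneqq(1-\theta)y(t)+\theta y(t-1).
\]
Then $\ell=\mu+\kappa\Delta$, $y=\ell+\theta\Delta$ and $y(\cdot-1)=\ell-(1-\theta)\Delta$.

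\subsection{A Sharp Integral Inequality}\label{sec:wirtinger}

\begin{lemma}[Wirtinger-Type Inequality]\label{lem:wirtinger}
Let $y:\R\to\R$ be Lipschitz continuous and let $y'$ have compact support. Then
\[
\int_\R y'\ell'\,\dd t\geq\Lambda\int_\R\abs{\Delta\,\mu'}\,\dd t\qquad\text{and}\qquad\int_\R y'\ell'\,\dd t\geq2\kappa\int_\R(y')^2\,\dd t .
\]
\end{lemma}

\begin{proof}
By Plancherel's theorem, $\int y'\ell'$, $\int\Delta^2$ and $\int(\mu')^2$ are quadratic forms in $y'$, whose symbols at the frequency $2\xi$ are
\[
1-\theta+\theta\cos2\xi=\cos^2\xi+2\kappa\sin^2\xi,\qquad\frac{\sin^2\xi}{\xi^2},\qquad\cos^2\xi .
\]
As $2\kappa<1$, the second claim follows. Since $\abs{\Delta\mu'}\leq\frac\pi8\Delta^2+\frac2\pi(\mu')^2$, the first claim follows from
\[
\cos^2\xi+2\kappa\sin^2\xi\geq\Lambda\left(\frac\pi8\,\frac{\sin^2\xi}{\xi^2}+\frac2\pi\cos^2\xi\right)\qquad\text{for }\xi\notin\pi\mathbb Z .
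\]
After multiplication by $(\pi+2)/\sin^2\xi$, this inequality reads
\[
\varphi(\xi)\coloneqq2\cot^2\xi+\pi-2-\frac{\pi^3}{16\,\xi^2}\geq0 .
\]
Replacing $\xi$ by $\dist(\xi,\pi\mathbb Z)$ does not increase $\varphi$, so it suffices to consider $\xi\in(0,\pi/2]$. We have
\[
\varphi'(\xi)=\frac{4}{\xi^3}\left(\frac{\pi^3}{32}-\frac{\xi^3\cos\xi}{\sin^3\xi}\right),\qquad\varphi(\pi/4)=\varphi'(\pi/4)=0 .
\]
It remains to see that $\xi^3\cos\xi/\sin^3\xi$ decreases on $(0,\pi/2)$, because then $\pi/4$ is the minimum point of $\varphi$. With $s=\tan\xi$, the logarithmic derivative $3/\xi-3\cot\xi-\tan\xi$ is negative if and only if $\arctan s-3s/(3+s^2)>0$. This expression vanishes at $s=0$ and has the derivative $4s^4(1+s^2)^{-1}(3+s^2)^{-2}>0$.
\end{proof}

\subsection{The Energy Inequality}\label{sec:energy}

Let $V(u)\coloneqq-\int_0^uf(s,s)\,\dd s$ be the potential of the ODE obtained by ignoring the delay.

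\begin{proposition}[Energy Inequality]\label{prop:energy}
Let $f:\R^2\to\R$ be $K$-Lipschitz with $K\leq\pi/2$, and let $y$ solve $y'(t)=f(y(t),y(t-1))$ with a Lipschitz continuous initial function. Then for all $T\geq0$,
\begin{equation}\label{eq:energy}
V(\ell(T))+\frac K2\theta(1-\theta)\Delta(T)^2+2\kappa\left(1-\frac{2K}{\pi}\right)\int_0^T(y')^2\,\dd t\leq\mathcal E_0,
\end{equation}
where $\mathcal E_0\coloneqq V(\ell(0))+\frac{\kappa L}{2}\Delta(0)^2+(1-\theta)\int_{-1}^0(y')^2\,\dd t$. For constant initial data $x$, we have $\mathcal E_0=V(x)$.
\end{proposition}

\begin{proof}
We subdivide the proof into two steps.
\begin{enumerate}
\item \textbf{Area estimate:} We claim that every Lipschitz function $y:[-1,T]\to\R$, whether or not it is a solution, satisfies
\begin{equation}\label{eq:area}
\begin{aligned}
\int_0^Tf(y(t),y(t-1))\,\ell'(t)\,\dd t\leq{}&V(\ell(0))-V(\ell(T))\\
&+\frac{\kappa L}{2}\left(\Delta(0)^2+\Delta(T)^2\right)+L\int_0^T\abs{\Delta\mu'}\,\dd t .
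\end{aligned}
\end{equation}
Mollification preserves the Lipschitz constant and converges uniformly, so we may assume $f\in C^1$. Define
\[
\rho(\ell,\Delta)\coloneqq f(\ell+\theta\Delta,\ell-(1-\theta)\Delta)-f(\ell,\ell),\qquad P(\mu,\Delta)\coloneqq\kappa\int_0^\Delta\rho(\mu+\kappa s,s)\,\dd s .
\]
Then $\rho(\ell,0)=0$ and $\abs{\partial_2\rho}\leq K\max\{\theta,1-\theta\}=L$. In particular, $\abs{P}\leq\kappa L\Delta^2/2$. Integrating the identity $\frac{\dd}{\dd s}\rho(\mu+\kappa s,s)=\kappa\,\partial_1\rho+\partial_2\rho$ gives, with $\ell=\mu+\kappa\Delta$,
\[
\partial_\mu P=\rho(\ell,\Delta)-\int_0^\Delta\partial_2\rho(\mu+\kappa s,s)\,\dd s,\qquad\text{while}\qquad\partial_\Delta P=\kappa\,\rho(\ell,\Delta).
\]
Along $y$, it follows almost everywhere that
\[
f(y(t),y(t-1))\,\ell'=\left(\rho(\ell,\Delta)-V'(\ell)\right)\ell'\leq\frac{\dd}{\dd t}\left(P(\mu,\Delta)-V(\ell)\right)+L\abs{\Delta\mu'} .
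\]
Integration over $[0,T]$ yields \eqref{eq:area}.

\item \textbf{Truncation of the solution:} Let $\tilde y$ agree with the solution $y$ on $[-1,T]$ and be constant on $(-\infty,-1]$ and on $[T,\infty)$. The associated functions $\tilde\Delta,\tilde\mu,\tilde\ell$ agree with $\Delta,\mu,\ell$ on $[0,T]$, and
\[
I\coloneqq\int_\R\tilde y'\tilde\ell'\,\dd t=(1-\theta)\int_{-1}^0(y')^2\,\dd t+\int_0^Tf(y(t),y(t-1))\,\ell'(t)\,\dd t .
\]
On $[T,T+1]$, we have $\tilde\mu'=-\tilde\Delta'/2$, and $\tilde\Delta$ passes from $\Delta(T)$ to $0$. This interval contributes at least $\Delta(T)^2/4$ to $\int_\R\abs{\tilde\Delta\tilde\mu'}$. As $L/\Lambda=2K/\pi$, Lemma~\ref{lem:wirtinger} implies
\[
L\int_0^T\abs{\Delta\mu'}\,\dd t\leq\frac{2K}{\pi}I-\frac L4\Delta(T)^2 .
\]
Inserting this into \eqref{eq:area}, we obtain
\[
V(\ell(T))+L\left(\frac14-\frac\kappa2\right)\Delta(T)^2+\left(1-\frac{2K}\pi\right)I\leq\mathcal E_0 .
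\]
Now \eqref{eq:energy} follows from $\frac14-\frac\kappa2=\frac\theta2$ and the second inequality of Lemma~\ref{lem:wirtinger}.\qedhere
\end{enumerate}
\end{proof}

\subsection{One-Sided Bounds and Convergence}\label{sec:convergence}

\begin{proof}[Proof of Theorem~\ref{th:scalar}]
(a) If $f(x,x)=0$, the solution is constant. After a translation and possibly the reflection $y\mapsto-y$, we may assume $x=0$ and $c\coloneqq f(0,0)>0$. Then $V>0$ on an interval $(-\eta,0)$. By \eqref{eq:energy}, we have $V(\ell(T))\leq0$ for all $T\geq0$. As $\ell$ is continuous with $\ell(0)=0$, it follows that $\ell\geq0$. Using $V(\ell)\geq-c\ell-K\ell^2/2$ in \eqref{eq:energy}, we find $\theta(1-\theta)\Delta^2\leq(\ell+c/K)^2$. Since $\theta/(1-\theta)=2/\pi$, this gives
\begin{equation}\label{eq:onesided}
y=\ell+\theta\Delta\geq\left(1-\sqrt{2/\pi}\right)\ell-\sqrt{2/\pi}\;\frac cK\geq-\sqrt{2/\pi}\;\frac cK .
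\end{equation}

(b) We first show that every solution with $y'\in L^2(0,\infty)$ has a limit in $[-\infty,\infty]$. For such a solution, $\abs{\Delta(t)}\leq\int_{t-1}^t\abs{y'}\to0$, and hence
\begin{equation}\label{eq:asymptotic}
y-\mu\to0,\qquad y'-f(y,y)\to0\qquad\text{as } t\to\infty .
\end{equation}
Suppose that $\liminf y<u_1<u_2<\limsup y$. Every $u\in[u_1,u_2]$ is attained at arbitrarily late times with $y'\geq0$, and also with $y'\leq0$. By \eqref{eq:asymptotic}, $f(u,u)=0$ on $[u_1,u_2]$. There are arbitrarily late intervals $[t_1,t_2]$ on which $\mu$ passes from $u_1$ to $u_2$ within $[u_1,u_2]$. On such an interval,
\[
\abs{y'(t)}=\abs{f(y(t),y(t-1))-f(\mu(t),\mu(t))}\leq\frac K2\abs{\Delta(t)}\leq\frac K2\int_{t-1}^t\abs{y'} .
\]
Integration gives $(1-\frac K2)\int_{t_1}^{t_2}\abs{y'}\leq\frac K2\int_{t_1-1}^{t_1}\abs{y'}$, which tends to zero. As $K<2$, this contradicts $y(t_2)-y(t_1)\to u_2-u_1$. So the limit exists. If it is finite, it is an equilibrium by \eqref{eq:asymptotic}.

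Now let $y$ be a bounded solution. After a time shift by $1$, its initial function is Lipschitz continuous, and \eqref{eq:energy} gives $y'\in L^2$. Finally, let $y$ be a non-constant solution with constant initial data, normalized as in (a). If $y$ does not tend to $+\infty$, then by \eqref{eq:onesided} the non-negative function $\ell$ is bounded along a sequence of times tending to infinity. Again, \eqref{eq:energy} gives $y'\in L^2$.
\end{proof}

\section{Construction of Depth-Universal Vector Fields}\label{sec:construction}

In this section, we prove Theorem~\ref{th:embedding}. In both cases, we first prescribe the solutions and then show that they are generated by a $K$-Lipschitz vector field. Section~\ref{sec:spiral} treats $n=1$. For $n\geq2$, we construct one loop in Section~\ref{sec:loop} and concatenate rescaled copies of it in Section~\ref{sec:concatenation}. For a constant $K_0\in(\Gamma_n,K)$, let $E$ be the solution of
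\begin{equation}\label{eq:linear}
E'(t)=-K_0E(t-1)\quad\text{for } t\geq0,\qquad E(t)=1\quad\text{for } t\leq0 .
\end{equation}
We use the following classical facts.

\begin{lemma}[Linear Negative Feedback \cite{Gyori1991,Hale1993,Wright1955}]\label{lem:linear}\leavevmode
\begin{enumerate}[label=(\alph*),font=\normalfont]
\item If $K_0>1/e$, then $E$ has arbitrarily large zeros.
\item If $\pi/2<K_0<5\pi/2$, then $\zeta+K_0e^{-\zeta}=0$ has exactly two roots with non-negative real part. They are simple and given by $\zeta=\sigma+\mathrm i\nu$ and its conjugate, where $\sigma>0$ and $0<\nu<\pi$. As $t\to\infty$, we have $E(t)=\operatorname{Re}(Ce^{\zeta t})+o(1)$ with $C\neq0$.
\end{enumerate}
\end{lemma}

In part (b), the constant $C=-2K_0/(\zeta(1+\zeta))$ is twice the residue at $\zeta$ of the Laplace transform $\frac1s-\frac{K_0}{s(s+K_0e^{-s})}$ of $E$.

\subsection{Embedding along an Unstable Spiral}\label{sec:spiral}

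\begin{proof}[Proof of Theorem~\ref{th:embedding} for $n=1$]
Choose $K_0\in(\pi/2,\min\{K,2\})$ and $\eps\in(0,1)$ with $(K_0+\eps)/(1-\eps)\leq K$. After a translation far to the right, $\cX$ lies in a compact interval $\mathcal J\subset(0,\infty)$ with $\abs{\ln(x/x')}\leq\pi\sigma/\nu$ for all $x,x'\in\mathcal J$. On $[0,\infty)\times\mathcal J$, define
\[
Z(t,x)\coloneqq(E(t)x,E(t-1)x),\qquad \varrho\big((t,x),(t',x')\big)\coloneqq\min\{1,\abs{t-t'}+\abs{x-x'}\} .
\]
\begin{enumerate}
\item \textbf{The turns of the spiral are separated:} We claim that there are $c,t^\ast>0$ with
\begin{equation}\label{eq:separation}
\norm{Z(t,x)-Z(t',x')}\geq c\,e^{\sigma t}\varrho\qquad\text{for all } t\geq t^\ast,\ t'\geq0,\ x,x'\in\mathcal J .
\end{equation}
As $e^{-\zeta}\notin\R$, the real-linear map $p\mapsto(\operatorname{Re}(Cp),\operatorname{Re}(Ce^{-\zeta}p))$ from $\mathbb C$ to $\R^2$ has an inverse $J$. The remainder in Lemma~\ref{lem:linear}(b) solves the differential equation in \eqref{eq:linear}, so its derivative also tends to zero. For large $t$, we can therefore write
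\[
JZ(t,x)=e^{p(t,x)},\qquad p(t,x)=\ln x+\zeta t+g(t),\qquad g(t)\to0,\quad g'(t)\to0 .
\]
In the real basis $(1,\zeta)$ of $\mathbb C$, the number $\ln(x/x')+\zeta(t-t')-2\pi\mathrm ij$ with $j\in\mathbb Z$ has the coordinates
\[
\left(\ln(x/x')+2\pi\sigma j/\nu,\;\; t-t'-2\pi j/\nu\right).
\]
For $j\neq0$, the first coordinate has modulus at least $\pi\sigma/\nu$. For $j=0$, the coordinates control $\abs{x-x'}+\abs{t-t'}$. Hence, the number has modulus at least $2c_1\varrho$ for some $c_1>0$ and all $j$. Choose $\bar t$ so large that $\abs{g(t)-g(t')}\leq c_1\varrho$ for $t,t'\geq\bar t$. Then $\dist(p(t,x)-p(t',x'),2\pi\mathrm i\mathbb Z)\geq c_1\varrho$. The elementary inequality
\[
\abs{e^p-e^{p'}}\geq c_2\abs{e^p}\min\{1,\dist(p-p',2\pi\mathrm i\mathbb Z)\},
\]
with an absolute constant $c_2>0$, gives \eqref{eq:separation} for $t,t'\geq\bar t$. For $t'\leq\bar t$, the point $Z(t',x')$ stays in a bounded set, whereas $\norm{Z(t,x)}$ is of order $e^{\sigma t}$. So \eqref{eq:separation} holds for large $t^\ast$.

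\item \textbf{Inserting the targets:} Let $\beta$ be a smooth function with support in $(-1,1)$ and $\beta(0)=1$. For zeros $T_k$ of $E$ with $T_1\geq t^\ast+1$ and $T_{k+1}\geq T_k+1$, set
\[
p_k(t,x)\coloneqq\beta(t-T_k)\Psi_k(x),\qquad y(t,x)\coloneqq E(t)x+\sum_kp_k(t,x).
\]
We write $\delta$ for the increment of a function between two points $(t,x)$ and $(t',x')$ of $[0,\infty)\times\mathcal J$ with $t\geq t'$. The increments of $p_k$, $p_k(\cdot-1,\cdot)$ and $\partial_tp_k$ vanish unless $t\geq T_k-1$. They are bounded by $C_k\varrho$, where $C_k$ depends on $\Psi_k$ but not on $T_k$. By \eqref{eq:separation}, we can choose $T_k$ so large that these three increments are at most $2^{-k}\eps\norm{\delta Z}$. For $\widetilde Z(t,x)\coloneqq(y(t,x),y(t-1,x))$, we obtain
\[
\norm{\delta\widetilde Z}\geq(1-\eps)\norm{\delta Z},\qquad\abs{\delta\,\partial_ty}\leq(K_0+\eps)\norm{\delta Z}\leq K\norm{\delta\widetilde Z} .
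\]
Hence, $f(\widetilde Z(t,x))\coloneqq\partial_ty(t,x)$ is well defined and $K$-Lipschitz. It extends to $\R^2$ by Remark~\ref{rem:tools}(c). By construction, $y(\cdot,x)$ is the solution of \eqref{eq:DDE}, and $H_{T_k}(x)=y(T_k,x)=\Psi_k(x)$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Loops That End in Finite Time}\label{sec:loop}

From now on, let $n\geq2$, $K_0\in(1/e,K)$ and $\eps\coloneqq(K-K_0)/10$. We write $b=(b_1,b_\perp)\in\R\times\R^{n-1}$. For $\eta\in(0,1/2]$, let $\cW\coloneqq[-\eta,\eta]^{n-1}$. If $b_1>0$, we denote by $\varpi(b)$ the componentwise projection of $b_\perp/b_1$ onto $\cW$. Its derivative has operator norm at most $(1+\eta)/b_1$ almost everywhere.

The next lemma brings a whole cone of solutions to rest. It is the only place in the construction where the condition $K_0>1/e$ is used.

\begin{lemma}[Braking]\label{lem:braking}
There exists $D\in C^1(\R,[0,\infty))$ with $D=0$ on $[0,\infty)$, $-1\leq D'<0$ on $(-\infty,0)$, and $D'=-1$ on a half-line $(-\infty,-t_0]$, with the following property. For every $\eta\in(0,1/2]$, there is a map $G:\R^n\to\R^n$ such that
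\begin{enumerate}[label=(\alph*),font=\normalfont]
\item $\sup\norm{G}\leq1$, $\Lip G\leq K_0(1+2\eta)$, and $G(b)=0$ for $b_1\leq d\coloneqq D(-1)$,
\item $y(t)=D(t)(1,w)$ solves $y'(t)=G(y(t-1))$ on $\R$ for every $w\in\cW$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t_0$ be the first zero of $E$, and let $D(t)\coloneqq\int_t^0E(s+t_0)\,\dd s$ for $t\leq0$. As $E$ decreases from $1$ to $0$ on $[0,t_0]$, the function $D$ has the stated shape. Let $h(r)\coloneqq\min\{1,K_0(r-d)_+\}$. For $t\in[-t_0,0]$, equation \eqref{eq:linear} gives
\[
-D'(t)=E(t+t_0)=K_0\int_t^0E(s-1+t_0)\,\dd s=K_0(D(t-1)-d).
\]
The right-hand side is non-increasing in $t$, equals $1$ at $t=-t_0$, and vanishes at $t=0$. Hence, $D'(t)=-h(D(t-1))$ for all $t\in\R$. Define $G(b)\coloneqq-h(b_1)(1,\varpi(b))$ for $b_1>0$ and $G(b)\coloneqq0$ otherwise. Then (b) holds. The first component of $G$ is $K_0$-Lipschitz. As $h(b_1)\leq K_0b_1$, the other components have Lipschitz constant at most $K_0\eta+K_0(1+\eta)$.
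\end{proof}

We now connect the origin to the braking cone by a slow detour, which does not use the delay. Let $S$ be the reflection of the second coordinate of $\R^n$, and define
\[
Q\coloneqq\{a\in\R^n:a_1<0<a_2\},\qquad\psi(s)\coloneqq\min\{1,(2-s)_+\} .
\]
Thus $SQ=\{a_1<0,\ a_2<0\}$.

\begin{lemma}[A Family of Loops]\label{lem:loop}
There exist $\eta\in(0,1/2]$ with $2K_0\eta\leq\eps$, a number $N\geq\max\{2,2/\eps\}$, times $t_1<t_2<-2$, a bounded map $X:\R^n\to\R^n$ with $\Lip X\leq\eps$, and a bounded map $u:\R\times\cW\to\R^n\setminus SQ$ with
\begin{equation}\label{eq:loop}
\partial_tu(t,w)=X(u(t,w))+\psi\big(\norm{u(t,w)}/N\big)\,G(u(t-1,w))\qquad\text{on }\R\times\cW,
\end{equation}
such that the following holds:
\begin{enumerate}[label=(\alph*),font=\normalfont]
\item $X=0$ on $SQ$ and on $\{\norm a\leq N\}\setminus Q$.
\item For $t\leq t_1$, we have $u(t,w)=e^{t/N}v(w)$ and $X(u)=u/N$, where $v:\cW\to Q$ is Lipschitz continuous.
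\item For $t_1\leq t\leq t_2$, we have $\norm{u(t,w)}\geq2N$.
\item For $t\geq t_2$, we have $u(t,w)=D(t)(1,w)$. Moreover, $D(t_2+s)=3N-s$ for $s\in[0,2N]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbf e_1,\mathbf e_2$ be the first two unit vectors, $\mathcal B\coloneqq\{\norm a\leq3\}$, and consider the cones
\[
\mathcal C_{\rm out}\coloneqq\{s(\mathbf e_2-\mathbf e_1+p):s\geq0,\ \norm p\leq\tfrac12\}\subset Q\cup\{0\},\qquad\mathcal C_{\rm in}\coloneqq\{\norm{a_\perp}\leq a_1/2\} .
\]
In the half-plane $\R\mathbf e_1+[0,\infty)\mathbf e_2$, choose a smooth embedded regular arc $\gamma:[0,\bar s]\to\R^n$ from $3(\mathbf e_2-\mathbf e_1)$ to $3\mathbf e_1$, which passes above $\mathcal B$. More precisely, $\gamma$ lies in $\{a_1>0\}\cup\{a_2>0\}$ and meets $\mathcal B$ only at its endpoints, with $\gamma(s)=3e^s(\mathbf e_2-\mathbf e_1)$ near $s=0$ and $\gamma(s)=(3+\bar s-s)\mathbf e_1$ near $s=\bar s$. Prescribe
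\[
X_0(a)\coloneqq\begin{cases}
a&\text{for } a\in\mathcal C_{\rm out}\cap\mathcal B,\\
\gamma'(s)&\text{for } a=\gamma(s),\\
-(1-\psi(\norm a))\,a/a_1&\text{for } a\in\mathcal C_{\rm in}\cap\mathcal B,\ a_1\geq1,\\
0&\text{for } a\in SQ\cup(\{\norm a\leq1\}\setminus Q).
\end{cases}
\]
This map is bounded and Lipschitz continuous on each of the four pieces. It is also Lipschitz continuous on their union. Indeed, near the endpoints of $\gamma$, it is the restriction of $a$ and of $-a/a_1$, respectively. On the first and the third piece, $\norm{X_0(a)}$ is at most three times the distance from $a$ to the fourth piece. There are no other contacts between the closures of the pieces. We extend $X_0$ to a bounded Lipschitz map on $\R^n$.

The backward orbit of $a'=X_0(a)$ through $3\mathbf e_1$ follows $\gamma$ and then a ray. After some time $s^\ast$, it reaches the interior point $\frac52(\mathbf e_2-\mathbf e_1)$ of $\mathcal C_{\rm out}\cap\mathcal B$. Up to this time, it stays in the open set
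\[
\mathcal O\coloneqq\{\norm a>2\}\cap(\{a_1>0\}\cup\{a_2>0\}).
\]
For small $\eta$, continuous dependence shows that the backward orbits through $3(1,w)$, $w\in\cW$, also stay in $\mathcal O$ for the time $s^\ast$ and then lie in $\mathcal C_{\rm out}\cap\mathcal B$. From there, they follow rays to the origin.

Choose $N\geq\max\{2,\,2/\eps,\,D(-t_0),\,\Lip X_0/\eps\}$ and set $X(a)\coloneqq X_0(a/N)$. Define $t_2$ by $D(t_2)=3N$, and let $t_1\coloneqq t_2-Ns^\ast$. For $t\geq t_2$, define $u$ by (d). For $t\leq t_2$, continue it by the backward flow of $X$. The solutions of $a'=X(a)$ are the functions $Na_0(t/N)$ with $a_0'=X_0(a_0)$, and this flow is Lipschitz continuous. Hence, (a)--(d) hold, and $u$ is bounded and avoids $SQ$.

It remains to check \eqref{eq:loop}. For $t\leq t_1$, the last term vanishes because $u(t-1,w)\in Q$. For $t_1\leq t\leq t_2+N$, it vanishes because $\norm u\geq2N$. In both ranges, $\partial_tu=X(u)$. For $t\geq t_2+N$, Lemma~\ref{lem:braking} gives $G(u(t-1,w))=\partial_tu$, and the definition of $X_0$ gives $X(u)=(1-\psi(\norm u/N))\,\partial_tu$.
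\end{proof}

\subsection{Proof of the Embedding Theorem in Higher Dimensions}\label{sec:concatenation}

The $k$-th loop is a copy of $u$ at a scale $R_k$. After it has ended, the delayed state continues to move on the scale $R_k$ for one unit of time. Any prescribed motion on a much smaller scale is then a function of the delayed state with a small Lipschitz constant. We use this interval to produce the target $\Psi_k$ and to start the next loop. Consecutive loops are mirror images of each other, which prevents them from interacting.

\begin{proof}[Proof of Theorem~\ref{th:embedding} for $n\geq2$]
We use the objects of Lemma~\ref{lem:braking} and Lemma~\ref{lem:loop}, and set
\[
M\coloneqq\max\{\sup\norm u,\ (\sup\norm X+2)/\eps\},\qquad d'\coloneqq D(-1/4).
\]
Then $0<d'<d\leq1$ and $M\geq3N$. For $d'\leq b_1\leq d$, let $\chi(b)\coloneqq(s,\varpi(b))$, where $s\in[0,3/4]$ is determined by $D(s-1)=b_1$. As $D'<0$ on $[-1,-1/4]$, the map $\chi$ has a Lipschitz constant $C_0\geq1$. We subdivide the proof into six steps.
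\begin{enumerate}
\item \textbf{Choice of the scales:} We index the given targets by $k\geq2$ and set $\Psi_1\coloneqq0$. Fix smooth functions $\alpha,\beta:\R\to[0,1]$ such that $\alpha=0$ on $(-\infty,1/2]$, $\alpha=1$ on $[3/4,\infty)$, $\beta=1$ on $[1/4,1/2]$, and $\beta$ has support in $(0,3/4)$. Starting from $R_{-1}=R_0=1$, we choose numbers $R_k$, $k\geq1$, recursively. With them, we define
\[
A_k\coloneqq R_kS^k,\qquad r_k\coloneqq\frac{4MR_{k-2}}{\min_{\cW}\norm v},\qquad\iota(s,w)\coloneqq(3N-s)A_1(1,w),
\]
and the connecting pieces $p_k:[0,3/4]\times\cW\to\R^n$,
\[
p_k(s,w)\coloneqq\beta(s)\,\Psi_k\big(\iota(s-\tfrac14,w)\big)+\alpha(s)\,r_{k+1}e^{s/N}S^{k+1}v(w).
\]
The map $p_k$ depends only on numbers $R_j$ with $j<k$. For $k=1$, this holds because $\Psi_1=0$. As $\Psi_k\in C^2$, there is a common bound $C_k$ for the sup-norms and the Lipschitz constants of $p_k$ and $\partial_sp_k$. We choose $R_k$ so large that
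\begin{equation}\label{eq:scales}
d'R_k\geq4MR_{k-1},\qquad\min\{d',\eps\}R_k\geq(1+6\eps)C_0C_k,\qquad N\ln(R_k/r_k)\geq2-t_1 .
\end{equation}
The set $\iota([0,1/4]\times\cW)$ has non-empty interior and scales with $R_1$. We also take $R_1$ so large that it contains a translate of $\cX$. By Remark~\ref{rem:tools}(b), we may assume that it contains $\cX$. This changes the targets $\Psi_k$, $k\geq2$, and is done before $R_2$ is chosen.

\item \textbf{Prescribed solutions:} Let $s_1\coloneqq0$ and $s_k\coloneqq s_{k-1}+N\ln(R_k/r_k)$ for $k\geq2$. For $k\geq2$, we have $s_k+t_1\geq s_{k-1}+2$ by \eqref{eq:scales}, and Lemma~\ref{lem:loop}(b) gives
\begin{equation}\label{eq:ray}
A_ku(t-s_k,w)=r_ke^{(t-s_{k-1})/N}S^kv(w)\qquad\text{for } s_{k-1}\leq t\leq s_k+t_1 .
\end{equation}
These points have norm at least $4MR_{k-2}$. Define $Y:[t_2,\infty)\times\cW\to\R^n$ by $Y\coloneqq A_1u$ for $t\leq0$, and by
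\[
Y(t,w)\coloneqq\begin{cases}p_k(t-s_k,w)&\text{for } s_k\leq t\leq s_k+\frac34,\ k\geq1,\\[1mm] A_ku(t-s_k,w)&\text{for } s_{k-1}+\frac34\leq t\leq s_k,\ k\geq2 .\end{cases}
\]
By \eqref{eq:ray} and $D(0)=D'(0)=0$, the map $Y$ is continuously differentiable in $t$.

\item \textbf{Building blocks of the vector field:} The slow field of the $k$-th loop is
\[
X_k(a)\coloneqq\left(1-\psi\left(\frac{\norm a}{2MR_{k-2}}\right)\right)A_kX(A_k^{-1}a).
\]
It vanishes for $\norm a\leq2MR_{k-2}$. As $\norm{A_kX(A_k^{-1}a)}\leq\eps\norm a$, we have $\Lip X_k\leq3\eps$. Moreover,
\begin{align}
X_{k+1}(a)&=0&&\text{for all } a\in A_ku(\R\times\cW),\label{eq:next}\\
X_{k-1}(a)&=0,\quad X_k(a)=a/N&&\text{for the points } a \text{ in \eqref{eq:ray}.}\label{eq:previous}
\end{align}
For \eqref{eq:next}, the point $A_{k+1}^{-1}a=(R_k/R_{k+1})Su$ has norm at most $1$ and lies outside $Q$. For \eqref{eq:previous}, the point $A_{k-1}^{-1}a$ lies in $SQ$, and the cutoff in $X_k$ equals $1$. So both statements follow from Lemma~\ref{lem:loop}(a),(b).

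Along $p_k$, the slow fields leave the defect
\[
\delta_k(s,w)\coloneqq\partial_sp_k(s,w)-X_k(p_k(s,w))-X_{k+1}(p_k(s,w)).
\]
Its sup-norm and its Lipschitz constant are at most $(1+6\eps)C_k$. It vanishes at $s=0$, and by \eqref{eq:previous} with $k+1$ in place of $k$, it vanishes at $s=3/4$. We express it as a function of the delayed state by
\[
B_k(b)\coloneqq\begin{cases}\delta_k(\chi(A_k^{-1}b))&\text{if } d'R_k\leq b_1\leq dR_k,\\0&\text{otherwise.}\end{cases}
\]
The map $B_k$ is continuous, and \eqref{eq:scales} gives $\sup\norm{B_k}\leq R_k$ and $\Lip B_k\leq\eps$. The delayed field of the $k$-th loop is
\[
G_k(a,b)\coloneqq\psi\left(\frac{\norm a}{NR_k}\right)\left(A_kG(A_k^{-1}b)+B_k(b)\right).
\]
It vanishes for $b_1\leq d'R_k$, is bounded by $2R_k$, and satisfies
\[
\Lip G_k\leq K_0(1+2\eta)+\eps+2/N\leq K_0+3\eps .
\]

\item \textbf{The vector field and its Lipschitz constant:} For $z=(a,b)$, set $f(z)\coloneqq0$ if $\norm z\leq2M$. On the shell $\mathcal S_k\coloneqq\{2MR_{k-1}\leq\norm z\leq2MR_k\}$, $k\geq1$, set
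\begin{equation}\label{eq:field}
f(z)\coloneqq\psi\left(\frac{\norm z}{MR_k}\right)\big(X_k(a)+G_k(a,b)\big)+X_{k+1}(a).
\end{equation}
On the inner boundary of $\mathcal S_k$, the cutoff equals $1$, and $G_k$ and $X_{k+1}$ vanish. So \eqref{eq:field} equals $X_k(a)$ there, which is zero for $k=1$. On the outer boundary, \eqref{eq:field} equals $X_{k+1}(a)$. Hence, $f$ is well defined and locally Lipschitz continuous. By the choice of $M$, its derivative has almost everywhere operator norm at most
\[
\frac{(\sup\norm X+2)R_k}{MR_k}+3\eps+(K_0+3\eps)+3\eps\leq K_0+10\eps=K .
\]
Thus $f$ is a $K$-Lipschitz vector field.

\item \textbf{Verification of the differential equation:} Fix $w\in\cW$ and $t\geq t_2+1$, and let $z=(a,b)=(Y(t,w),Y(t-1,w))$. We show that $f(z)=\partial_tY(t,w)$. By \eqref{eq:scales} and \eqref{eq:field},
\begin{equation}\label{eq:core}
f(z)=X_k(a)+G_k(a,b)+X_{k+1}(a)\qquad\text{if } d'R_k\leq\norm z\leq MR_k .
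\end{equation}

\emph{Connecting phase:} Let $t=s_k+s$ with $s\in[0,3/4]$. Then $a=p_k(s,w)$ has norm at most $d'R_k$, and $b=D(s-1)A_k(1,w)$ satisfies $d'R_k\leq b_1=\norm b\leq dR_k$. So \eqref{eq:core} applies, and $G_k(a,b)=B_k(b)=\delta_k(s,w)$. By the definition of $\delta_k$, we obtain $f(z)=\partial_sp_k(s,w)$.

\emph{Outgoing phase:} Let $k\geq2$ and $s_{k-1}+3/4\leq t\leq s_k+t_1$. Then $a$ is given by \eqref{eq:ray}. The delayed state either lies on the same ray, so that $b_1<0$, or it belongs to a time in $[s_{k-1}-1/4,s_{k-1}+3/4]$, so that $\norm b\leq d'R_{k-1}$. In both cases, $G_{k-1}(z)=G_k(z)=0$. Moreover, $4MR_{k-2}\leq\norm z\leq MR_k$, so $z\in\mathcal S_{k-1}\cup\mathcal S_k$. In either shell, \eqref{eq:next}, \eqref{eq:previous} and \eqref{eq:field} give $f(z)=X_k(a)=a/N=\partial_tY$.

\emph{Returning phase:} Let $s_k+t_1\leq t\leq s_k$, where $t\geq t_2+1$ if $k=1$. Then $a=A_ku(t-s_k,w)$ and $b=A_ku(t-s_k-1,w)$. By Lemma~\ref{lem:loop}(c),(d), we have $\norm a\geq2NR_k$ or $b_1\geq dR_k$. So \eqref{eq:core} applies, and $B_k$ does not contribute to $G_k(a,b)$. The cutoff in $X_k$ has no effect: it equals $1$ if $\norm a\geq NR_k$, and otherwise $X(A_k^{-1}a)=0$ by Lemma~\ref{lem:loop}(a),(d). Finally, $X_{k+1}(a)=0$ by \eqref{eq:next}. Hence, $f(z)=\partial_tY$ is equation \eqref{eq:loop} multiplied by $A_k$.

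\item \textbf{Constant initial data and outputs:} Let $x\in\cX$ and write $x=\iota(\vartheta,w)=Y(t_2+\vartheta,w)$ with $\vartheta\in[0,1/4]$ and $w\in\cW$. Define $y(t)\coloneqq x$ on $[-1,0]$ and $y(t)\coloneqq Y(t_2+\vartheta+t,w)$ for $t\geq0$. By step 5, $y$ solves \eqref{eq:DDE} for $t\geq1$.

For $t\in[0,1]$, both $y(t)$ and $x$ have norm between $2NR_1$ and $3NR_1$. Therefore \eqref{eq:core} applies with $k=1$, and the terms $G_1$ and $X_2$ vanish. The last term of \eqref{eq:loop} vanishes as well, so $f(y(t),x)=X_1(y(t))=y'(t)$. Thus $y$ is the solution of \eqref{eq:DDE} with input $x$.

The depth $T_k\coloneqq s_k+1/4-t_2$ does not depend on $x$. As $\beta=1$ and $\alpha=0$ on $[1/4,1/2]$, we conclude
\[
H_{T_k}(x)=p_k(\tfrac14+\vartheta,w)=\Psi_k(\iota(\vartheta,w))=\Psi_k(x).\qedhere
\]
\end{enumerate}
\end{proof}

\section{Conclusion and Outlook}

In this work, we determined the memory capacity that a non-augmented neural DDE with one delay needs if its depth is its only parameter. The critical value is $\pi/2$ for width one and $1/e$ for every larger width, and in both cases depth universality fails at the critical value itself. For $n\geq2$, the proof of Theorem~\ref{th:main} excludes universal approximation for $K\tau\leq1/e$ even if the vector field and the affine layers are adapted to the target. Fixing them once and for all therefore costs no additional memory capacity. For $n=1$, the transition is abrupt: below $\pi/2$, the output for each input has a finite or infinite limit as the depth grows, whereas above $\pi/2$ the input-output maps of a single network can be dense.

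Several questions remain open. For scalar equations with several or distributed delays, Remark~\ref{rem:general} only locates the threshold in $[1,\pi/2]$. Our area estimate uses that the vector field depends on two values of the history, and we do not know whether $\pi/2$ remains optimal in general. We have also not determined the scalar threshold when an autonomous vector field may depend on the target.

Finally, our positive results are existence statements. The vector fields contain infinitely many prescribed pieces, and the hidden states become very large between two outputs. It would be interesting to know whether a finitely parameterized vector field can be depth-universal near the threshold, and which thresholds arise for the Euler discretization, that is, for weight-tied residual networks with shortcut connections of a fixed length.

\end{document}
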